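# Optimality of the Picard iteration among randomized and parallel Newton-type methods for the absolute value equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the absolute value equation $Ax-|x|=b$ with $\|A^{-1}\|_2\le\eta<1$, $k$ Picard steps reduce the error by the factor $\eta^k$. We prove that, as the dimension $n$ grows, this worst-case factor cannot be improved by any deterministic or randomized method that accesses $A$ through $k$ exact products or solves with matrices $A-D$, $\|D\|_2\le1$. The same holds for $k$ rounds of $n^{1-\delta}$ simultaneous solves, for any fixed $\delta>0$, if the answers carry Gaussian noise. The noise may be as small as any fixed negative power of $n$. For symmetric positive definite $A$, the best dimension-free factor per step is $\eta/(1+\sqrt{1-\eta^2})$. Up to a factor two in the exponent, the bounds already hold in polynomial dimension.

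**Keywords:** Absolute value equation, Picard iteration, generalized Newton method, randomized algorithm, oracle complexity.

**2020 MSC:** 65H10, 65Y20, 68Q17, 90C33.

## 1. Introduction

This paper concerns the absolute value equation (AVE)

$$Ax-|x|=b,\tag{1.1}$$

where $A\in\mathbb R^{n\times n}$, $b\in\mathbb R^n$ and the absolute value is taken componentwise. Norms are Euclidean or spectral unless marked otherwise. Mangasarian and Meyer [12] proved that (1.1) has a unique solution $x^*$ if $\|A^{-1}\|\le\eta<1$.

Two families of methods are in common use. The generalized Newton method of Mangasarian [11] and the smoothing Newton method of Caccetta et al. [3] solve a system with a new matrix $A-D$ at each step. The Picard iteration of Rohn et al. [15] keeps the matrix $A$ and converges with factor $\eta$. Salkuyeh [16] combined it with an inner HSS iteration. Lv and Ma [10] used inner splitting and conjugate gradient iterations, and motivated them by the cost of changing the matrix. This raises the question of what is lost by keeping the matrix fixed.

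Existing lower bounds do not answer it. Arjevani et al. [1] treat deterministic higher-order methods for convex minimization, and Garg et al. [5] treat randomized ones. Jang and Ryu [6] show that deterministic higher-order methods cannot improve on Picard's factor for general smooth contractions. In these works an unknown nonlinear function hides the difficulty from a local oracle. In (1.1) the nonlinearity is known, and one solve with the right $D$ returns $x^*$. Dereziński et al. [4] prove randomized lower bounds for linear systems, but allow only matrix-vector products. Random solves are a real resource: Lee and Sidford [9] use them to accelerate interior-point methods.

We show that in high dimension nothing is lost in the worst case. A method may multiply by $A$, solve with any $A-D$ such that $\|D\|\le1$, and use random numbers and unlimited further computation. It makes either $k$ exact queries ($p=1$), or $k$ rounds of $p$ queries with noise level $\varepsilon$. Let $N\ge2$ bound $k$, $1/\gamma$, $1/\eta$, $1/(1-\eta)$, $\ln n$ and $\ln(1/\varepsilon)$. If $n\ge pN^{Cr}$, where $r$ is a positive integer and $C$ is absolute, then on a suitable random symmetric problem its output satisfies

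$$\|\hat x-x^*\|\ge(1-\gamma)\,\eta^{\,k+\lfloor k/r\rfloor}\|x^*\|$$

with probability at least $1-\gamma$. For $r>k$ this matches the Picard bound. For $r=1$ the dimension is polynomial. The permitted number $p$ is nearly maximal, since $n$ products reveal all of $A$. We also determine the best dimension-free factor per step for symmetric positive definite matrices.

The proof plants a chain of sparse vectors in random orthogonal matrices. Chains that must be discovered one link at a time go back to Nemirovski [14]. Truncated likelihood ratios for planted matrix problems were used by Simchowitz et al. [17], and orthogonalization against earlier answers by Montanari and Wu [13]. Our main new step shows that a whole linear computation advances essentially one link along this chain. A smoothing argument then covers exact solves.

Section 2 recalls the Picard iteration and defines the competing methods. Section 3 proves a lower bound for schemes with linear inner iterations. Section 4 deduces the main theorem. Section 5 gives two examples, and Section 6 concludes.

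## 2. Picard iteration and Newton-type methods

### 2.1. The Picard iteration

Put $\theta=\eta/(1+\sqrt{1-\eta^2})$, so that $\eta=2\theta/(1+\theta^2)$.

**Algorithm 2.1** (Shifted Picard iteration). Choose $0\le\omega<1$ and set $y^0=0$. For $k=0,1,\dots$, compute

$$y^{k+1}=-\omega|y^k|+(A-\omega I)^{-1}\big((1-\omega^2)|y^k|+b\big),\qquad x^k=y^k+\omega|y^k|.$$

For $\omega=0$ this is the Picard iteration. For $\omega>0$ it is a form of the modulus iteration; see [2]. The following estimate is standard.

**Lemma 2.2.** *Let $\|A^{-1}\|\le\eta<1$. If $\omega=0$, then $\|x^k-x^*\|\le\eta^k\|x^*\|$. If $A$ is symmetric positive definite and $\omega=\theta$, then $\|x^k-x^*\|\le\frac{1+\theta}{1-\theta}\theta^k\|x^*\|$.*

*Proof.* The substitution $x=y+\omega|y|$ has slopes $1\pm\omega$ and gives $|x|=|y|+\omega y$. Hence

$$Ax-|x|=(A-\omega I)y-(I-\omega A)|y|.\tag{2.1}$$

The iteration for $y$ has Lipschitz constant at most $\|(A-\omega I)^{-1}(I-\omega A)\|$. This is at most $\eta$ in the first case. In the second it is at most $\theta$, because $(1-\theta a)/(a-\theta)\in(-\theta,\theta]$ for $a\ge1/\eta$. □

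### 2.2. Newton-type methods

A *query* asks for $Av$ or for $(A-D)^{-1}v$. Here $v$ is any vector and $D$ is any real matrix with $\|D\|\le1$.

**Definition 2.3.** A method knows $n$, $\eta$ and $b$, and learns about $A$ only through queries. It may use random numbers and arbitrary measurable computations.

- An *exact method* makes $k$ successive queries and receives exact answers.
- A *parallel method* makes $k$ successive rounds of $p$ queries, each chosen from the answers of earlier rounds. Every answer is perturbed by $\varepsilon\|v\|g$, where $g$ is an independent standard Gaussian vector and $0<\varepsilon<1$.

Generalized and smoothing Newton methods use diagonal matrices $D$ with entries in $[-1,1]$. Interior-point methods are also covered. The complementarity problem equivalent to (1.1) has matrix $(A-I)(A+I)^{-1}$, and a solve with this matrix plus a nonnegative diagonal $\Theta$ reduces to a query with $D=(I+\Theta)^{-1}(I-\Theta)$.

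### 2.3. Two probabilistic lemmas

The letter $C$ denotes positive absolute constants, which may change from line to line.

Suppose that an orthogonal $m\times m$ matrix $Q$ is accessed by at most $q<m$ adaptive *forward* queries $Qu$ and *backward* queries $Q^Tv$. By Gram–Schmidt orthogonalization, the information obtained can be written as

$$QU=V,\qquad U=[U^c,U^r],\qquad V=[V^r,V^c],$$

where $U$ and $V$ have orthonormal columns. A new forward query appends a *chosen* column to $U^c$, and its answer appends a *random* column to $V^r$. A new backward query does the same for $V^c$ and $U^r$.

**Lemma 2.4** (cf. [4, Theorem 3.1]). *Let $Q$ be Haar distributed. Given the queries and answers, $Q$ is uniform on $\{QU=V\}$. Independent matrices that are queried together remain conditionally independent. If $W$ is $U^r$ or $V^r$, padded with zeros to $q$ columns, then for fixed $a$ and $y$,*

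$$\mathbb E\exp\langle y,Wa\rangle\le\exp\frac{\|y\|^2\|a\|^2}{2(m-q)}.\tag{2.2}$$

*Proof.* By invariance and induction, the unexplored part of each matrix is an independent uniform isometry between the two orthogonal complements. The same is true of its transpose. Each random column $w$ is therefore conditionally uniform on the unit sphere of a subspace of dimension at least $m-q$. It satisfies $\mathbb Ee^{\langle y,w\rangle}\le e^{\|y\|^2/(2(m-q))}$, and iteration gives (2.2). □

The next lemma is a standard consequence of Talagrand's concentration inequality for convex Lipschitz functions.

**Lemma 2.5** ([8]). *There is an absolute constant $C_1\ge1$ with the following property. Let $\zeta$ have independent centered entries in $[-1,1]$ with common variance $v$. For every matrix $S$ and every $h\ge1$, with probability at least $1-e^{-h}$,*

$$\big|\,\|S\zeta\|-\sqrt v\,\|S\|_F\big|\le C_1\sqrt h\,\|S\|.$$

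## 3. A lower bound for linear inner iterations

In this section $M$ is an integer exceeding a sufficiently large absolute constant. The positive integers $p,r,T,m,n$ and $1/\rho$ satisfy

$$T\le M,\quad 2\le1/\rho\le M,\quad \rho m\in\mathbb N,\quad m\ge pM^{40r},\quad 2m(T+1)\le n\le e^M.$$

Put

$$q=3pM^2,\quad \tau=e^{-M^5},\quad \mu=M^{-6r-7},\quad \bar\mu=M^{2r}\mu,\quad K=m\mu^2/M^2.$$

We shall repeatedly use

$$K\ge pM^{12},\qquad TqM^5\le K/M,\qquad TM^3m\bar\mu^3\le K/M,\qquad \mu\ge e^{-M}.\tag{3.1}$$

For $\xi\in\{0,\pm1\}^m$ define

$$\chi=\frac{\xi}{\sqrt{\rho m}},\qquad \varphi=\frac{|\xi|-\rho\mathbf 1}{\sqrt{\rho(1-\rho)m}}.$$

Let $\xi_1,\dots,\xi_T$ be independent and uniform among the vectors with exactly $\rho m$ nonzero entries. Let $\xi_0$ be a fixed such vector. The associated $\chi_t$ and $\varphi_t$ are unit vectors.

The law of $\xi_t$ is at most $m+1$ times the *product law*, under which the entries are independent and equal $\pm1$ with probability $\rho/2$ each. Under the product law, $\sqrt m(\chi_i,\varphi_i)$ is centered, has identity covariance, and has entries bounded by $\sqrt M$.

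Let $\tilde\chi_t$ be the normalization of $\chi_t+\tau\zeta_t$, where the $\zeta_t$ are independent and uniform in the unit ball. For $0\le t<T$, draw $Q_t$ independently and uniformly among the orthogonal matrices with

$$Q_t\varphi_t=\tilde\chi_{t+1}.$$

Divide the first $2m(T+1)$ coordinates into blocks $0,\dots,T$ of size $2m$. Let $J_t^\pm y$ be the vector equal to $(y,\pm y)/\sqrt2$ in block $t$ and zero elsewhere. Then $|J_t^-y|=J_t^+|y|$. Define the symmetric orthogonal matrix $R$ by

$$RJ_t^+=J_{t+1}^-Q_t,\qquad RJ_{t+1}^-=J_t^+Q_t^T\qquad(0\le t<T),\tag{3.2}$$

and by $R=I$ on the remaining directions.

**Algorithm 3.1** (General scheme with linear inner iterations). Perform $k$ outer steps, and then return a vector $\hat x$. At the start of an outer step, use the earlier results and random numbers in any way to choose $p$ systems of vectors $f_l$ and matrices $F_{ll'}$, all of norm at most $e^M$. For each system and $l=1,\dots,M$, compute

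$$u_l=f_l+\sum_{l'<l}F_{ll'}z_{l'}+e^{-M}g_l,\qquad z_l=Ru_l,\tag{3.3}$$

where the $g_l$ are independent standard Gaussian vectors.

The first lemma says that a fixed affine function of $\xi$ is nearly orthogonal to $\varphi$.

**Lemma 3.2.** *Let $\xi$ have the product law. For fixed $S\in\mathbb R^{m\times m}$, $f\in\mathbb R^m$ and $h\ge1$, the vector $y=S\xi+f$ satisfies*

$$|\langle y,\varphi\rangle|\le CM\sqrt{h/m}\,\|y\|$$

*with probability at least $1-5e^{-h}$.*

*Proof.* Put $\psi=|\xi|-\rho\mathbf1$ and $H=\lceil4C_1^2h/\rho\rceil$. It suffices to show that $|\langle y,\psi\rangle|\le C\sqrt H\|y\|$. This is immediate if $H\ge m$.

Otherwise, let $S_0$ be $S$ followed by the projection onto $f^\perp$, and let $s$ be its $H$-th singular value. Obtain $\bar S$ from $S_0$ by lowering all larger singular values to $s$, and put $F=\|\bar S\|_F$. Let $P$ project onto the span of $f$ and the first $H$ left singular vectors of $S_0$, and put $S_1=(I-P)S$. Then

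$$\|y\|\ge\|\bar S\xi\|,\qquad \|S_1\|\le s\le F/\sqrt H,\qquad \|S_1\|_F\le F.$$

By Lemma 2.5, with probability at least $1-3e^{-h}$,

$$\|P\psi\|\le C\sqrt H,\qquad \|\bar S\xi\|\ge\tfrac12\sqrt\rho\,F,\qquad \|S_1^T\psi\|\le2F.$$

Given $|\xi|$, the signs of $\xi$ are independent. Hoeffding's inequality gives $|\psi^TS_1\xi|\le\sqrt{2h}\,\|S_1^T\psi\|$ with probability at least $1-2e^{-h}$. The result follows from $\langle y,\psi\rangle=\langle y,P\psi\rangle+\psi^TS_1\xi$. □

Let $\pi_\chi$ be the density of $\tilde\chi$ with respect to the uniform probability on the sphere. For a Haar matrix $Q$ and given $U,V$ with $q'\le q$ orthonormal columns, put

$$L=\mathbb E[\pi_\chi(Q\varphi)\mid QU=V],\qquad c=U^T\varphi.$$

**Lemma 3.3.** *We have $L=0$ unless $\|V^T\chi-c\|\le2\tau$. If $\|c\|\le1/2$, then*

$$L\le6m\tau^{-q}\exp\big(\tfrac m2\|c\|^2+m\|c\|^4\big).$$

*Proof.* In polar coordinates,

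$$\pi_\chi(y)=m\tau^{-m}\int_0^\infty\mathbf 1_{\{\|sy-\chi\|\le\tau\}}s^{m-1}\,ds\le2m\tau^{1-m}(1+\tau)^m.$$

This density vanishes unless $\|y-\chi\|\le\arcsin\tau\le\tau(1+\tau)$. Given $QU=V$, we have $Q\varphi=Vc+\sqrt{1-\|c\|^2}\,w$, where $w$ is uniform on the unit sphere orthogonal to $V$. The first assertion follows.

Moreover, $w$ must lie in a fixed ball of radius $s_0=\tau(1+\tau)/\sqrt{1-\|c\|^2}$. It then lies in a cap of angular radius $\arcsin s_0$, whose probability is at most $s_0^{\,m-q'-1}$. Hence $L\le6m\tau^{-q}(1-\|c\|^2)^{-m/2}$, which gives the second assertion. □

A product with $R$ consists of one forward and one backward query to each $Q_t$. Order these queries in time. At a given time, the *record* consists of the random numbers used so far, all answered queries, and the next, *pending*, query. For the matrices $U_t,V_t$ attached to $Q_t$, put

$$\alpha_t=\|(U_t^c)^T\varphi_t\|,\qquad \beta_t=\|(V_t^c)^T\chi_{t+1}\|.$$

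Call the state *$(j,\kappa)$-good* if

$$\alpha_j\le\kappa,\qquad \alpha_t\le\mu\quad(t>j),\qquad \beta_t\le\mu\quad(t\ge j).$$

Let $\mathbb P_j$ be the law obtained by replacing $Q_j,\dots,Q_{T-1}$ with independent Haar matrices. Under $\mathbb P_j$, the vectors $\xi_{j+1},\dots,\xi_T$ are independent of the record and of $\xi_0,\dots,\xi_j$. By Lemma 2.4, the true joint law of the record and the $\xi_t$ has density $\prod_{t\ge j}L_t$ with respect to $\mathbb P_j$. Here $L_t$ is the quantity in Lemma 3.3 for $(\varphi_t,\chi_{t+1})$ and the answered columns.

**Lemma 3.4.** *Consider any algorithm that makes at most $q$ queries to each $Q_t$. Fix $j<T$ and a time. Let $\mathcal H$ be the event that the answered columns are $(j,\bar\mu)$-good.*

*(a) If $\mathcal E$ is determined by the record and $\xi_0,\dots,\xi_j$, then*

$$\mathbb P[\mathcal H\cap\mathcal E]\le e^{3m\mu^2}\mathbb P_j[\mathcal E]+e^{-K}.$$

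*(b) The probability that $\mathcal H$ holds and the pending query raises some $\alpha_t$ with $t>j$, or some $\beta_t$ with $t\ge j$, above $\mu$ is at most $2e^{-K}$.*

*Proof.* We work where all $L_t$ are nonzero. On $\mathcal H$, Lemma 3.3 gives, for $t\ge j$,

$$\|(V_t^r)^T\chi_{t+1}\|\le2\bar\mu,\qquad \|(U_t^r)^T\varphi_t\|\le2\mu,\qquad \|U_t^T\varphi_t\|^2\le2\bar\mu^2.\tag{3.4}$$

*Step 1: the random columns are flat.* Put $h=\lceil m\bar\mu^2\rceil$, so that $h\ge K\ge q$. Call the record *flat* if

$$\langle y,Wa\rangle\le12\sqrt{Mh/m}$$

for all $W\in\{U_t^r,V_t^r:t\ge j\}$, all unit $a$, and all unit $y$ with at most $h$ nonzero entries.

Take $1/4$-nets for $a$ and for $y$ on each support. They contain at most $9^q(9m)^h\le e^{2Mh}$ pairs, and the supremum is at most twice the maximum over these pairs. By (2.2), flatness fails with $\mathbb P_j$-probability at most $e^{-6Mh}$. On $\mathcal H$ we have $\prod L_t\le e^{4Mh}$, by (3.1), (3.4) and Lemma 3.3. Thus

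$$\mathbb P[\mathcal H,\ \text{not flat}]\le e^{-K}.\tag{3.5}$$

On a flat record, let $\|a\|\le2\bar\mu$. Separating the $h$ largest entries of $w=Wa$ gives

$$w=w^\flat+w^\sharp,\qquad \|w^\flat\|_\infty\le C\bar\mu\sqrt{M/m},\qquad \|w^\sharp\|^2\le CM\bar\mu^4.\tag{3.6}$$

*Step 2: an exponential moment.* Let $w,w'$ satisfy (3.6), and let $z\perp w$ and $z'\perp w'$. We claim that under the product law

$$\begin{aligned}&\ln\mathbb E\exp\big(m\langle w+z,\chi\rangle+m\langle w'+z',\varphi\rangle\big)\\&\qquad\le\tfrac m2(\|w\|^2+\|w'\|^2)+CM^3m\bar\mu^3+C_2Mm(\|z\|^2+\|z'\|^2),\end{aligned}\tag{3.7}$$

with $C_2$ absolute. A centered variable with $|Y|\le B$ satisfies

$$\ln\mathbb Ee^Y\le\tfrac12\mathbb EY^2+\min(B^3,B^2),$$

by Taylor's formula if $B\le1$ and by Hoeffding's lemma otherwise. If $B=B'+B''$, the minimum is at most $8B'^3+4B''^2$. Apply this to each coordinate, with

$$B_i'=\sqrt{Mm}\,(|w_i^\flat|+|w_i'^\flat|),\qquad B_i''=\sqrt{Mm}\,(|w_i^\sharp|+|w_i'^\sharp|+|z_i|+|z_i'|).$$

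By orthogonality, the variances sum to $m(\|w\|^2+\|w'\|^2+\|z\|^2+\|z'\|^2)$. This proves (3.7).

*Step 3: averaging the likelihood ratio.* Put

$$\Lambda=\exp\big(\tfrac m2\|(U_j^r)^T\varphi_j\|^2\big)\mathbf 1_{\{\|(U_j^r)^T\varphi_j\|\le2\mu\}}\le e^{2m\mu^2}.$$

Lemma 3.3 gives $\|U_t^T\varphi_t\|^2\le\|(V_t^r)^T\chi_{t+1}\|^2+\|(U_t^r)^T\varphi_t\|^2+4\tau$. If $a$ is obtained from $y\in\mathbb R^q$ by rounding toward zero to multiples of $1/m$, then

$$\tfrac m2\|y\|^2\le m\langle a,y\rangle-\tfrac m2\|a\|^2+1.\tag{3.8}$$

There are at most $e^{2Mq}$ such grid points in the unit ball. By (3.1), (3.4) and Lemma 3.3,

$$\mathbf 1_{\mathcal H}\prod_{t\ge j}L_t\le e^{K/4}\Lambda\sum_{a,a'}\prod_{t=j+1}^T\exp\Big(m\langle V_{t-1}^ra_t,\chi_t\rangle+m\langle U_t^ra_t',\varphi_t\rangle-\tfrac m2\big(\|a_t\|^2+\|a_t'\|^2\big)\Big).\tag{3.9}$$

The sum has at most $e^{K/4}$ terms. It runs over grid points $a_t,a_t'$ of norm at most $2\bar\mu$, and the terms with $a_T'$ are omitted.

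Fix a flat record and $\xi_0,\dots,\xi_j$, and average (3.9) over the remaining $\xi_t$. Passing to the product law costs at most $(m+1)^T$. The quadratic terms in (3.7) cancel those in (3.9), so by (3.1) the average is at most $e^K\Lambda$. Together with (3.5), this proves (a).

For (b), consider the span of the chosen columns on the side of the pending query, including the pending column. It is orthogonal to the random columns on that side. Take a $1/2$-net of its unit sphere with at most $5^q$ points. If the threshold is exceeded, some net point $z_0$ has inner product at least $\mu/2$ with the relevant vector $\varphi_t$ or $\chi_{t+1}$.

Apply the exponential Markov inequality within (3.9). In (3.7), take $z$ or $z'$ equal to $\mu z_0/(4C_2M)$. The probability of the event in (b) on flat records is then at most

$$5^qe^K\,\mathbb E_j[\Lambda]\,\exp\Big(-\frac{m\mu^2}{16C_2M}\Big).$$

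By (3.8) and (2.2), $\mathbb E_j\Lambda\le e^{2Mq+q+1}\le e^K$. Since $m\mu^2/M=KM$, the displayed quantity is at most $e^{-K}$. Adding (3.5) proves (b). □

Lemma 3.4 holds for arbitrary adaptive queries. We now use the linearity of (3.3).

The $p$ products with the same index $l$ in one outer step form a *batch*. Assume $k<T$, so that there are at most $M^2$ batches. The range of $U_t$ is spanned by the vectors

$$(J_t^+)^Tu,\qquad Q_t^T(J_{t+1}^-)^Tu,\tag{3.10}$$

where $u$ runs over the inputs of the products. Call a run *regular* if all $\|g_l\|\le e^M$ and, for each $t$, every vector (3.10) has distance at least $e^{-M}$ from the span of the others in its own and earlier batches.

Given $R$ and the earlier batches, these vectors contain independent Gaussian terms of covariance $e^{-2M}I$. The spans have codimension at least $m/2$. Hence a run is regular with probability at least $1-e^{-M}$. A regular run has the following property at all times:

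**(R)** All inputs have norm at most $e^{2M^2}$. Every unit vector in the range of $U_t$ is a combination of the vectors (3.10) formed so far, with coefficients of modulus at most $e^{3M^4}$.

The first statement follows from (3.3). For the second, the coefficients in the last batch are at most $e^M$ times the norm of the combination. Removing that batch multiplies this norm by at most $e^{3M^2}$, and we repeat for the earlier batches.

**Lemma 3.5.** *Fix an outer step of Algorithm 3.1. Let $j+1<T$ and $\mu\le\kappa\le\bar\mu/M^2$. The probability that the run is regular, is $(j,\kappa)$-good at the start of the step, and is not $(j+1,M^2\kappa)$-good at its end is at most $4qTe^{-K}$.*

*Proof.* The state is $(j+1,M^2\kappa)$-good at the start. Fix the time of the first violation, for which there are at most $qT$ choices. Lemma 3.4(b), with $j+1$ in place of $j$, covers every violation except $\alpha_{j+1}>M^2\kappa$.

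Let $\mathcal E$ be the event that $\alpha_j\le\kappa$ and $\beta_j\le\mu$ at the start of the step, while (R) and $\alpha_{j+1}>M^2\kappa$ hold at the fixed time, counting the pending query. By Lemma 3.4(a), it suffices to prove

$$\mathbb P_{j+1}[\mathcal E]\le e^{-6m\kappa^2}.\tag{3.11}$$

Work under $\mathbb P_{j+1}$, and let $U_j,V_j$ refer to the start of the step. Draw $Q'$ uniformly subject to $Q'U_j=V_j$, conditionally independently of $\xi_{j+1}$ and $\zeta_{j+1}$. Put $d=\tilde\chi_{j+1}-Q'\varphi_j$. We may realize $Q_j$ as

$$Q_j=\big(I-2dd^T/\|d\|^2\big)Q'.$$

Indeed, this matrix maps $U_j$ to $V_j$ and $\varphi_j$ to $\tilde\chi_{j+1}$, and its law is right invariant under the stabilizer of $U_j$ and $\varphi_j$.

Let $\mathcal G$ be generated by $Q'$, the $Q_t$ with $t\ne j$, the vectors $\xi_0,\dots,\xi_j$, all $g_l$, and the record at the start of the step. The coefficients $f_l,F_{ll'}$ of the step are $\mathcal G$-measurable. The joint law of $\mathcal G$ and $\xi_{j+1}$ has density $L_j$ with respect to a law under which they are independent. By Lemma 3.3, $L_j\le e^{K+2m\kappa^2}$ on $\mathcal E$.

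If $\|d\|<1$, then $\langle\chi_{j+1},Q'\varphi_j\rangle>1/3$. Under the product law this has probability at most $e^{-\rho m/18}$, by Hoeffding's inequality.

Suppose now that $\|d\|\ge1$. Let $R'$ be the matrix (3.2) with $Q'$ in place of $Q_j$. Every product in the step has the form

$$Ru=R'u+s\,J_{j+1}^-d+s'J_j^+Q'^Td,\qquad |s|,|s'|\le2\|u\|.\tag{3.12}$$

Fix the scalars $s,s'$ of all these products, at most $q$ in total, and replace $\tilde\chi_{j+1}$ by $\chi_{j+1}$ in $d$. Then (3.3) and (3.12) express every vector (3.10) with $t=j+1$ as a $\mathcal G$-measurable affine function of $\xi_{j+1}$. The vectors from earlier outer steps are constant functions.

On $\mathcal E$, some unit combination $y$ of these vectors satisfies $\langle y,\varphi_{j+1}\rangle>M^2\kappa$. Round its coefficients and the scalars $s,s'$ to multiples of $\tau$. By (R) and the bounds on $F_{ll'}$, the rounding and the replacement of $\tilde\chi_{j+1}$ change $y$ by at most $\tau e^{CM^4}\le\mu$.

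We have obtained a $\mathcal G$-measurable family of at most $e^{4qM^5}\le e^K$ affine maps, one of which has a value $y'$ at $\xi_{j+1}$ with

$$\langle y',\varphi_{j+1}\rangle>\tfrac12M^2\kappa\|y'\|.$$

Apply Lemma 3.2 to each map with $h=10m\kappa^2$. This gives

$$\mathbb P_{j+1}[\mathcal E]\le(m+1)e^{K+2m\kappa^2}\big(5e^{K-10m\kappa^2}+e^{-\rho m/18}\big),$$

which implies (3.11). □

**Theorem 3.6.** *Let $j=k+\lfloor k/r\rfloor<T$. With probability at least $1-1/M$, the output of Algorithm 3.1 satisfies*

$$|\langle(J_t^-)^T\hat x,\chi_t\rangle|\le M^{-1}\|(J_t^-)^T\hat x\|\qquad(j<t\le T).$$

*Proof.* The initial state is $(0,\mu)$-good. By Lemma 3.5, each outer step increases the index by one and multiplies the threshold by $M^2$. After $r$ steps the threshold is $\bar\mu$. We then reset it, using the fact that an $(i,\bar\mu)$-good state is $(i+1,\mu)$-good. After $k$ steps the state is therefore $(j,\bar\mu)$-good.

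Now make the additional backward query $(J_{t+1}^-)^T\hat x$ to each $Q_t$ with $t\ge j$. These queries do not change $\alpha_j$, so the state remains good outside the events of Lemma 3.4(b). By Lemma 3.3,

$$\|V_t^T\chi_{t+1}\|\le\bar\mu+\mu+2\tau\le1/M.$$

Since $(J_{t+1}^-)^T\hat x$ lies in the range of $V_t$, the assertion follows. The total failure probability is at most $e^{-M}+6qT^2e^{-K}\le1/M$. □

## 4. The lower bound for Newton-type methods

Let $N$ be a sufficiently large integer with $N^3\le n\le e^N$, and put

$$\nu=N^{-3},\qquad \sigma=e^{-N^3},\qquad M=N^7.\tag{4.1}$$

For a symmetric matrix $X$, an *$X$-query* asks for $Xv$ or for $(X-D)^{-1}v$ with $\|D\|\le1-\nu$. A *GOE matrix* is $(\Gamma+\Gamma^T)/\sqrt2$, where $\Gamma$ has independent standard Gaussian entries.

**Lemma 4.1.** *Fix a symmetric orthogonal matrix $R$.*

*(a) If all $\|g_l\|\le n$, one outer step of Algorithm 3.1 answers $p$ $R$-queries, each with error at most $\sigma^3\|v\|$.*

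*(b) Let $\tilde R=R+\sigma G$, where $G$ is a GOE matrix. Any $k\le N+1$ adaptive exact $\tilde R$-queries can be simulated by $k$ outer steps of Algorithm 3.1 with $p=2$. The laws of the true and simulated answers differ by at most $1/n$ in total variation. The simulator does not depend on $R$.*

*Proof.* Let $\hat R=E+\Pi R\Pi$, where the matrix $E$ and the orthogonal projector $\Pi$ are known, and suppose that $\|\hat R-R\|\le\nu/2$. Put $S=(\hat R-D)^{-1}$. Then $\|S\|\le2/\nu$ and $\|S^{-1}\|\le2$. The iteration

$$y\leftarrow y+R\big(v-(\hat R-D)y\big)\tag{4.2}$$

converges to $Sv$ with factor $\|R-\hat R+D\|\le1-\nu/2$. It fits the form (3.3), and the terms $e^{-M}g_l$ cause an error of at most $Cne^{-M}/\nu$. Accuracy $\sigma^3$ requires $O(N^6)$ products. Taking $E=0$ and $\Pi=I$ proves (a).

For (b), let $\mathcal K$ be the span of the vectors already multiplied and the solutions already returned. Let $\Pi$ project onto $\mathcal K^\perp$. The answers determine $\tilde R$ on $\mathcal K$, and hence, by symmetry, the matrix $E=\tilde R-\Pi\tilde R\Pi$. We have $\hat R-R=\sigma(G-\Pi G\Pi)$. Thus the assumption on $\hat R$ holds at all steps, except with probability at most $e^{-n}$.

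Suppose inductively that, given the answers, the compression of $G$ to $\mathcal K^\perp$ is a GOE matrix, again denoted by $G$. We show that, up to a small error in total variation, the next answer is Gaussian and this hypothesis is preserved.

For a product, we may assume that $v$ is a unit vector in $\mathcal K^\perp$. The answer then has the law of

$$\hat Rv+\sigma(\Pi g+g_0v),\tag{4.3}$$

where $g\in\mathbb R^n$ and $g_0\in\mathbb R$ are independent standard Gaussians. The remaining compression is an independent GOE matrix.

For a solve, the answer is already known when $v\in(\hat R-D)\mathcal K$. We may therefore assume that $v$ is a unit vector orthogonal to this known subspace. Put $u_0=\Pi Sv$. Since $\langle v,S^{-1}u_0\rangle=1$, we have $1/2\le\|u_0\|\le2/\nu$. The exact answer is

$$y=S(v-\sigma Gu),\qquad u=\Pi y=(I+\sigma\Pi SG)^{-1}u_0.$$

Let $O$ be the plane rotation that takes the direction of $u_0$ to that of $u$. Define a symmetric matrix $G'$ on $\mathcal K^\perp$ by requiring that $G'u_0=Gu$, and that $G'$ and $O^TGO$ have the same compression to $u_0^\perp$.

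On the ball $\|G\|_F\le n^2$, the map $G\mapsto G'$ and its derivative differ from those of the identity by at most $n^C\sigma$. It is therefore injective there, and both its Jacobian and the ratio of the Gaussian densities are $1+O(n^C\sigma)$. Hence the law of $G'$ is within $n^C\sigma+2e^{-n}$ of the GOE law.

For a GOE matrix $G'$, the vector $G'u_0$ is independent of the compression to $u_0^\perp$. Both $y$ and $O$ are functions of $G'u_0$. Up to the stated error, the new compression of $G$ is thus an independent GOE matrix, and the answer has the law of

$$Sv-\sigma\big(\|u_0\|\,S\Pi g+g_0\,S\Pi Sv\big).\tag{4.4}$$

It remains to sample (4.3) and (4.4). They are Gaussian on the known affine spaces

$$Ev+\mathcal K^\perp\qquad\text{and}\qquad\{y:(I-\Pi)((E-D)y-v)=0\},$$

respectively, with variance at least $\sigma^2/16$ in every direction of these spaces. By (4.2), one outer step with two systems approximates $\hat Rv$, or the three vectors $Sv$, $S\Pi Sv$ and $S\Pi g$. This gives the desired sample within $n^C\sigma^3$, except with probability $e^{-n}$.

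Project this approximation onto the affine space, and add independent Gaussian noise of standard deviation $\sigma^2$ within that space. The noise hides the approximation error up to $n^C\sigma$ in total variation. It changes the target Gaussian law by at most $Cn\sigma^2$. Summing all errors over the $k$ queries proves (b). □

**Theorem 4.2.** *There is an absolute constant $C_0$ with the following property. Let $\eta,\gamma\in(0,1)$, and let $k,p,r$ be positive integers. Consider either the exact methods with $k$ queries, in which case put $p=1$ and $\varepsilon=1/2$, or the parallel methods with parameters $k,p,\varepsilon$. Suppose that*

$$n\ge pN^{C_0r},\qquad N=\Big\lceil\max\Big\{2,\ k,\ \frac1\gamma,\ \frac1\eta,\ \frac1{1-\eta},\ \ln n,\ \ln\frac1\varepsilon\Big\}\Big\rceil.$$

*(a) There is a distribution of problems (1.1), with $A$ symmetric, $\|A^{-1}\|\le\eta$ and $b\ne0$, on which every such method satisfies*

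$$\|\hat x-x^*\|\ge(1-\gamma)\,\eta^{\,k+\lfloor k/r\rfloor}\|x^*\|$$

*with probability at least $1-\gamma$.*

*(b) There is a distribution of such problems with $A$ also positive definite, on which every such method satisfies*

$$\|\hat x-x^*\|\ge\tfrac12\,\theta^{\,k+1+\lfloor(k+1)/r\rfloor}\|x^*\|$$

*with probability at least $1-\gamma$.*

*Proof.* Put $(\omega,\bar\eta,k')=(0,\eta,k)$ in case (a), and $(\omega,\bar\eta,k')=(\theta,\theta,k+1)$ in case (b). Let $j=k'+\lfloor k'/r\rfloor\le2N+2$.

Use (4.1), with $\rho=\nu$ and $T=N^2$. Let $m$ be the largest multiple of $1/\rho$ such that $2m(T+1)\le n$. If $C_0$ is large, then $N\ge\ln n$ is large, and the assumptions of Section 3 hold with $2p$ in place of $p$.

*The problem.* Draw $R$ as in (3.2). For parallel methods put $\tilde R=R$. For exact methods put $\tilde R=R+\sigma G$, where $G$ is a GOE matrix conditioned on $\|G\|_F\le n^2$. This conditioning changes probabilities by at most $e^{-n}$. Define

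$$B=\frac{\tilde R}{\bar\eta(1-\nu)},\qquad A=(B+\omega I)(I+\omega B)^{-1}.$$

Then $\|B^{-1}\|<\bar\eta$. In case (a), $A=B$. In case (b), the eigenvalues of $A^{-1}$ are $(s+\theta)/(1+\theta s)$ with $|s|<\theta$, so they lie in $(0,\eta)$. Thus $A$ belongs to the required class.

Put $\lambda=\bar\eta(1-\nu)\sqrt{1-\rho}$ and

$$b_0=\sqrt{1-\rho}\,J_0^+\varphi_0-\sqrt{\rho/m}\sum_{t=1}^T\lambda^tJ_t^+\mathbf 1.$$

This vector is deterministic. For parallel methods we may lower the noise level to $\sigma\le\varepsilon$, since a method can add noise itself. Let $b$ be $b_0$ minus $\omega$ times the answer to the query $Ab_0$. In case (a) no query is needed. In case (b) we count this as an extra first round, which explains $k'$.

By (2.1), we have $x^*=y^*+\omega|y^*|$, where $By^*-|y^*|=(I-\omega A)^{-1}b$. The right-hand side is within $n^C\sigma$ of $b_0$, except with probability $e^{-n}$.

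*The solution.* Put $y^\circ=\sum_{t=1}^T\lambda^tJ_t^-\chi_t$. We have

$$|\chi_t|=\sqrt{1-\rho}\,\varphi_t+\sqrt{\rho/m}\,\mathbf 1,\qquad \|Q_t^T\chi_{t+1}-\varphi_t\|\le2\tau.$$

In $By^\circ-|y^\circ|-b_0$, the terms in $\varphi_0,\dots,\varphi_{T-1}$ and in $\mathbf1$ cancel. Its norm is therefore at most $\lambda^T+n^C\sigma$. Moreover, $\lambda^T\ge(4N)^{-N^2}$ dominates $n^C\sigma$, and $\lambda^{T-j-1}\le e^{-N/2}$. Since the singular values of $B$ exceed $1+1/N$,

$$\|y^*-y^\circ\|\le2N\lambda^T\le N^{-2}\lambda^j\|y^\circ\|.\tag{4.5}$$

*The queries.* If $\|D\|\le1$, then $D'=(I-\omega D)^{-1}(D-\omega I)$ also has norm at most one. Indeed, its two factors commute and

$$\|(D-\omega I)y\|^2-\|(I-\omega D)y\|^2=(1-\omega^2)(\|Dy\|^2-\|y\|^2).$$

We have

$$(A-D)^{-1}=(I+\omega B)(B-D')^{-1}(I-\omega D)^{-1}.$$

The factor $I+\omega B$ needs no further query, because $y=(B-D')^{-1}v$ implies $By=v+D'y$. In case (b), products are given by

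$$A=\theta^{-1}I-(\theta^{-2}-1)(B+\theta^{-1}I)^{-1}.$$

Thus each query to $A$ reduces to one $\tilde R$-query, through known maps of norm at most $n^C$.

Exact methods can now be simulated by Lemma 4.1(b). For parallel methods, use Lemma 4.1(a) and add the prescribed noise. Each answer is then within $\sigma$ of its true law in total variation. In both cases, Theorem 3.6 applies with $k'$ outer steps. Its conclusion holds for the output of the method, except with probability $O(1/M+1/n)$.

*The error.* Put $x^\circ=y^\circ+\omega|y^\circ|$. The vector $|y^\circ|$ is orthogonal to the ranges of all $J_t^-$. Hence $(J_t^-)^Tx^\circ=\lambda^t\chi_t$ and $\|x^\circ\|=\sqrt{1+\omega^2}\,\|y^\circ\|$. Theorem 3.6 gives

$$\|\hat x-x^\circ\|^2\ge(1-M^{-2})\sum_{t=j+1}^T\lambda^{2t}\ge(1-M^{-2})(1-e^{-N})\lambda^{2j}\|y^\circ\|^2.$$

Also $\|x^*-x^\circ\|\le2\|y^*-y^\circ\|$ and $\lambda^j\ge(1-2j\nu)\bar\eta^{\,j}$. With (4.5), we obtain

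$$\|\hat x-x^*\|\ge\frac{1-CN^{-2}}{\sqrt{1+\omega^2}}\,\bar\eta^{\,j}\|x^*\|.$$

Since $N$ is large and $\gamma\ge1/N$, both assertions follow. □

**Corollary 4.3.** *Fix $\eta$ and $k$. Over the problems with $\|A^{-1}\|\le\eta$ and $b\ne0$, and over the exact methods with $k$ queries,*

$$\lim_{n\to\infty}\ \inf_{\rm methods}\ \sup_{A,b}\ \frac{\mathbb E\|\hat x-x^*\|}{\|x^*\|}=\eta^k.$$

*For symmetric positive definite matrices, the corresponding lower and upper limits lie between $\frac12\theta^{k+1}$ and $\frac{1+\theta}{1-\theta}\theta^k$. Both lower bounds also hold for parallel methods with $p\le n^{1-\delta}$, where $\delta>0$ is fixed, and $\ln(1/\varepsilon)\le n^{o(1)}$.*

*Proof.* The upper bounds are Lemma 2.2. For the lower bounds, take $r=k+2$ in Theorem 4.2, let $n\to\infty$, and then let $\gamma\to0$. □

**Remark 4.4.** The inner linear systems of the Picard iteration are easy on these problems. For parallel methods, the matrix $A$ has only two distinct eigenvalues. In case (b), the inner iteration of the Picard CG method of [10] therefore terminates in two steps. The lower bound comes entirely from the outer iteration.

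## 5. Examples

The following examples are consequences of the theorems, not numerical experiments.

**Example 5.1.** Let $\eta=0.99$. The Picard iteration reaches relative error $10^{-6}$ after 1375 solves, in every dimension. Since $0.99^{1374}>10^{-6}$, Corollary 4.3 shows that no exact method guarantees this expected error in every dimension with 1374 queries. The same is true of 1374 rounds of $n^{0.99}$ queries at noise level $n^{-100}$.

**Example 5.2.** Fix $0<\delta<1$, and put $N_0=\lfloor n^{\delta/C_0}\rfloor$ and $\eta=1-1/N_0$. For large $n$, we have $\theta\ge1-2/\sqrt{N_0}$. Apply Theorem 4.2(b) with $r=1$ and $\gamma=1/3$. If $k+1\le\sqrt{N_0}/8$, then the relative error is at least $1/4$ with probability at least $2/3$.

Thus a randomized exact method needs $\Omega(n^{\delta/(2C_0)})$ queries to reach constant accuracy on symmetric positive definite problems. A parallel method with $p\le n^{1-\delta}$ and $\varepsilon=n^{-100}$ needs the same number of rounds.

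## 6. Conclusion

For methods that access $A$ through products and solves with $A-D$, $\|D\|\le1$, the best dimension-free convergence factor for the AVE is $\eta$. For symmetric positive definite matrices it is $\eta/(1+\sqrt{1-\eta^2})$. Both factors are attained by Picard iterations with a fixed matrix. Changing the matrix and using randomness do not improve them, and neither do $n^{1-\delta}$ slightly noisy solves per step.

The results do not cover methods that exploit direct access to the entries of $A$, or rounds of several simultaneous solves with exact answers. The exponent in Example 5.2 is small and has not been optimized. We have not determined whether randomized methods need the order $\sqrt n$ of solves that appears in the interior-point bound [7].
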